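\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\qb}[3]{\genfrac{[}{]}{0pt}{}{#1}{#2}_{#3}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Exact resummation of the right tail of the Tracy-Widom distribution for every $\beta>0$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nadal and Majumdar found the leading non-perturbative term in the right tail of the maximal eigenvalue of the Gaussian Unitary Ensemble (GUE). The right tail of the Tracy-Widom law $F_\beta$ has since been obtained to all orders of an asymptotic series. We replace this expansion by an identity. For every $\beta>0$ and $s>0$, $F_\beta(s)$ is an absolutely convergent sum of explicit series with exponential factors $\exp(-\frac23\beta k s^{3/2})$, $k\ge0$, each Borel summed along a ray just below the positive axis. The $k$-th Borel sum is the $k$-th $q$-binomial moment, at $q=e^{\ii\pi\beta}$, of the number of rescaled eigenvalues above $s$. We compute the jump of these sums across the positive axis, and show that the Borel transform of the first series has a singularity there exactly when $\beta$ is not an integer. For the GUE we also give an exact formula of this type at every finite $N$, to the right of the spectral edge.
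\end{abstract}

\section{Introduction}

The eigenvalues of a Gaussian random matrix are among the few strongly correlated families whose maximum can be studied in detail. Their joint density is
\begin{equation}\label{jpdf}
\frac1{Z_N}\prod_{i<j}|\lambda_i-\lambda_j|^\beta\, e^{-\frac\beta4\sum_{i=1}^N\lambda_i^2}.
\end{equation}
The orthogonal, unitary and symplectic ensembles have $\beta=1,2,4$, but \eqref{jpdf} makes sense for every $\beta>0$. For large $N$ the spectrum fills $[-2\sqrt N,2\sqrt N]$. The maximal eigenvalue $\lambda_{\max}$ has been studied on two scales.

\medskip\noindent{\bf Typical fluctuations:}
Order the eigenvalues decreasingly. Ram\'irez, Rider and Vir\'ag \cite{RRV} proved that the variables $N^{1/6}(\lambda_j-2\sqrt N)$ converge in finite-dimensional distributions to a sequence $\chi_1>\chi_2>\cdots$ tending to $-\infty$. We write
\[
\cN(s)=\#\{j:\chi_j>s\},\qquad F_\beta(s)=\PP(\cN(s)=0).
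\]
For $\beta=1,2,4$ these are, up to scaling, the laws that Tracy and Widom expressed through the Painlev\'e II equation \cite{TW}.

\medskip\noindent{\bf Large deviations:}
For the GUE, Nadal and Majumdar \cite{NM} expanded the recursion coefficients of orthogonal polynomials. In the present normalization they found, for $t>2$,
\begin{equation}\label{NM}
\PP(\lambda_{\max}>t\sqrt N)\sim\frac{e^{-2N\psi(t)}}{2\pi N(t^2-4)^{3/2}},\qquad \psi(t)=\frac12\int_2^t\sqrt{x^2-4}\,dx .
\end{equation}
They used \eqref{NM} as the boundary condition that determines $F_2$ in the double scaling limit. Forrester \cite{For} extended \eqref{NM} to general $\beta$, and uniform versions for unitary ensembles were proved in \cite{EKS}. Borot and Nadal \cite{BN} computed all orders in $1/N$, and predicted from them a complete expansion of $1-F_\beta(s)$ as $s\to\infty$. The power of $s$ in its leading term is due to Dumaz and Vir\'ag \cite{DV}. The complete expansion was recently proved by Duan \cite{Duan}. Baslingker \cite{Bas} obtained the leading exponent of $\PP(\chi_k>s)$ for $\beta\ge2/k$.

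\medskip\noindent{\bf Beyond all orders:}
Even the complete expansion does not give the value of $F_\beta$ at any point, and it does not see the exponentially smaller terms. Formula \eqref{NM} is understood as the effect of one instanton, that is, of one eigenvalue pulled out of the spectrum, and one expects further terms with $k$ instantons \cite{AZ,Mar}. For the classical values of $\beta$ such terms can be handled through Airy functions, or through Borel summation for differential equations \cite{Cos}. We construct and sum them for every $\beta$.

Put $q=e^{\ii\pi\beta}$, $A=2\beta/3$ and $X=s^{3/2}$. Let $\qb nkq$ be the Gaussian binomial coefficient, and define
\[
G_k(s)=\E\qb{\cN(s)}kq,\qquad
T_k(s)=\frac{e^{-kAX}}{(4\beta X)^{\beta k^2/2}}\prod_{j=1}^k\frac{\Gamma(\frac{j\beta}2)\,\Gamma(1+\frac{(j-1)\beta}2)}{2\pi}.
\]
In particular $G_0=1$. Equations \eqref{formal} and \eqref{coeff} below define real numbers $a_{k,n}$ with $a_{k,0}=1$. Let $B_k(\zeta)=\sum_{n\ge0}a_{k,n}\zeta^n/n!$.

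\begin{theorem}\label{main}
Let $\beta>0$.
\begin{enumerate}
\item[(i)] For each $k\ge1$, $B_k$ converges near $0$ and continues holomorphically to $\mathbb C\setminus\R$. On each nonreal ray from $0$ it is $O(e^{\varepsilon|\zeta|})$ for every $\varepsilon>0$.
\item[(ii)] For $k\ge1$, $s>0$ and $0<\vartheta<\pi/2$,
\begin{equation}\label{borel}
G_k(s)=T_k(s)\,X\int_0^{\infty e^{-\ii\vartheta}}e^{-X\zeta}B_k(\zeta)\,d\zeta .
\end{equation}
\item[(iii)] For $s>0$ we have $|G_k(s)|\le C^k/k!$ with $C=C(\beta)$, and
\begin{equation}\label{exact}
F_\beta(s)=\sum_{k\ge0}(-1)^kq^{k(k-1)/2}G_k(s).
\end{equation}
More generally, $\PP(\cN(s)=j)=\sum_{k\ge j}(-1)^{k-j}q^{\binom{k-j}2}\qb kjqG_k(s)$.
\item[(iv)] For $s>0$, the conjugate ray in \eqref{borel} gives $\overline{G_k(s)}$, and
\begin{equation}\label{stokes}
G_k(s)=\sum_{j\ge k}c_{kj}\overline{G_j(s)},\qquad c_{kj}=\qb jk{\bar q}\ \prod_{l=0}^{j-k-1}(q^k-\bar q^{\,l}).
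\end{equation}
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Let $\beta>0$.
\begin{enumerate}
\item[(a)] $F_\beta$ is entire. For every $\varepsilon>0$ there are $c,c'>0$ such that, as $s\to\infty$ in $|\arg s|\le\pi/3-\varepsilon$,
\[
1-F_\beta(s)=T_1(s)\Big(\sum_{n<c|X|}a_{1,n}X^{-n}+O(e^{-c'|X|})\Big).
\]
\item[(b)] The Borel sum \eqref{borel} of this series is $G_1(s)=\sum_{j\ge1}q^{j-1}\PP(\chi_j>s)$. As $s\to+\infty$, $1-F_\beta(s)-G_1(s)\sim-q\,T_2(s)$.
\item[(c)] If $\beta$ is an integer, every $B_k$ continues along the whole positive axis. Otherwise $B_1$ continues along $[0,A)$ and is singular at $A$.
\end{enumerate}
\end{corollary}

By uniqueness of asymptotic expansions, the series in (a) is that of \cite{BN,Duan}. Our proof does not use those papers. For $\beta=2$, \eqref{exact} is the Fredholm expansion of the Airy determinant. For general $\beta$, Theorem \ref{main} appears to be new.

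For the GUE the same picture holds before the scaling limit. The following companion result needs only classical steepest descent. It turns \eqref{NM} into an identity.

\begin{theorem}\label{gue}
Let $\beta=2$, $t>2$ and $c_N=\sqrt{2\pi N}N^Ne^{-N}/N!$. There are functions $\mathcal B_k(\zeta;t)$, independent of $N$, analytic and of polynomial growth on $0\le\zeta<\infty$, such that for every $N\ge1$
\[
\PP(\lambda_{\max}\le t\sqrt N)=1+\sum_{k=1}^N\big(-Nc_Ne^{-2N\psi(t)}\big)^k\int_0^\infty e^{-N\zeta}\mathcal B_k(\zeta;t)\,d\zeta .
\]
Moreover $\mathcal B_1(\zeta;t)=\zeta/(2\pi(t^2-4)^{3/2})+O(\zeta^2)$ as $\zeta\to0$.
\end{theorem}

By Watson's lemma, each of these integrals is the Borel sum of its own $1/N$ expansion.

Several tools in the proof of Theorem \ref{main} come from earlier work. Phases $e^{\ii\pi\beta}$ are familiar from the contour integrals of Dotsenko and Fateev \cite{DF}. The reduction of the right tail to moments of characteristic polynomials is used in \cite{For,BN}. We study these moments in the tridiagonal model \cite{DE}, diagonalizing the mean transfer matrix as Lambert and Paquette do \cite{LP}. The maximum principle for weighted polynomials is used in the spirit of Johansson \cite{Joh}, and a moment form of the loop equation is borrowed from \cite{BMP}.

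Section \ref{s2} fixes notations. Section \ref{s3} expresses $G_k$ through characteristic polynomials and bounds it uniformly in $k$. Section \ref{s4} proves Theorem \ref{gue}. Section \ref{s5} takes the double scaling limit and proves Theorem \ref{main} and its corollary.

\section{Notations and scaling}\label{s2}

We put $\eta=N^{-1/3}$. An edge variable $x$ and a spectral variable $z$ are related by
\[
z=2\sqrt N+N^{-1/6}x,
\]
except in Section \ref{s4}. The rescaled eigenvalues are $y_1,\dots,y_N$, and $\cN_N(s)=\#\{i:y_i>s\}$. We write $\Delta(x)^\beta=\prod_{i<j}(x_j-x_i)^\beta$. The positive constants $c,C$ may change from line to line. Two forms of Selberg's integral \cite{Meh} will be needed:
\begin{gather}
Z_n=(2\pi)^{\frac n2}\Big(\frac2\beta\Big)^{\frac n2+\frac{\beta n(n-1)}4}\prod_{j=1}^n\frac{\Gamma(1+j\beta/2)}{\Gamma(1+\beta/2)},\label{mehta}\\
\int_{0<y_1<\dots<y_k}\Delta(y)^\beta e^{-\sum y_j}dy=\prod_{j=1}^k\frac{\Gamma(j\beta/2)\,\Gamma(1+(j-1)\beta/2)}{\Gamma(\beta/2)}.\label{lag}
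\end{gather}

The coefficient $\qb nkq$ is the sum, over $k$-subsets $I\subset\{1,\dots,n\}$, of $q^{\#\{i<j:\ i\notin I,\ j\in I\}}$. Its modulus is therefore at most $\binom nk$. We recall the classical polynomial identities
\begin{gather*}
\sum_l(-1)^lq^{\binom l2}\qb mlq=\mathbf 1_{m=0},\qquad y^m=\sum_l\qb mlq\prod_{i=0}^{l-1}(y-q^i),\\
\qb nkq\qb{n-k}lq=\qb n{k+l}q\qb{k+l}kq,\qquad \qb nkq=q^{k(n-k)}\qb nk{1/q}.
\end{gather*}
Using the second one in base $\bar q$, with $y=q^k$ and $m=n-k$, we deduce
\begin{equation}\label{qid}
\mathbf 1_{n=j}=\sum_{k\ge j}(-1)^{k-j}q^{\binom{k-j}2}\qb kjq\qb nkq,\qquad \qb nkq=\sum_{j\ge k}c_{kj}\qb nj{\bar q}.
\end{equation}
Note that $c_{kk}=1$, $c_{12}=q-\bar q$ and $|c_{kj}|\le3^j$.

We write $g(X)\simeq\sum a_nX^{-n}$ on a set bounded away from $0$ if, for all $p\ge0$ and all $X$ in the set,
\[
|a_p|\le C^{p+1}p!,\qquad\Big|g(X)-\sum_{n<p}a_nX^{-n}\Big|\le C^{p+1}p!\,|X|^{-p}.
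\]
Since $e^{-c|X|}\le p!(c|X|)^{-p}$, adding $O(e^{-c|X|})$ to $g$ preserves this relation. Given the bound on $a_p$, a comparison of successive terms shows that the relation is equivalent to
\begin{equation}\label{trunc}
g(X)=\sum_{n<c|X|}a_nX^{-n}+O(e^{-c'|X|})
\end{equation}
for some sufficiently small $c>0$ and some $c'>0$.

\medskip\noindent{\bf Nevanlinna's theorem} \cite{Sok}. \emph{Suppose that $g$ is holomorphic and $g\simeq\sum a_nX^{-n}$ on $\Re X>\varepsilon$. Then $B(\zeta)=\sum a_n\zeta^n/n!$ continues holomorphically to a neighbourhood of $[0,\infty)$, is $O(e^{\varepsilon\zeta})$ on that half-line, and $g(X)=X\int_0^\infty e^{-X\zeta}B(\zeta)d\zeta$ for $\Re X>\varepsilon$.}

\section{Characteristic polynomials}\label{s3}

Let $S_n,R_n$ $(n\ge1)$ be independent, with $S_n$ centred Gaussian of variance $2/\beta$, and $\beta R_n$ chi-squared with $\beta n$ degrees of freedom. Define
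\begin{equation}\label{rec}
P_n(z)=(z-S_n)P_{n-1}(z)-R_{n-1}P_{n-2}(z),\qquad P_0=1,\quad P_{-1}=0,\quad R_0=0 .
\end{equation}
By \cite{DE}, the zeros of $P_n$ have the law \eqref{jpdf} with $n$ in place of $N$. The zeros of consecutive polynomials interlace. For $\Im z\ge0$ we set $P_n(z)^\beta=\prod_i(z-\lambda_i)^\beta$, with arguments in $[0,\pi]$. For $\Im z>0$ this equals $\prod_{m\le n}(P_m/P_{m-1})^\beta$, with arguments in $(0,\pi)$.

\subsection{Partition function}

Let $G_k^N(s)=\E\qb{\cN_N(s)}kq$. This is a sum over choices of $k$ eigenvalues above $s$, with a factor $q$ each time an unchosen eigenvalue exceeds a chosen one. That factor is exactly the phase of $(z-\lambda)^\beta$ for $\lambda>z$. Integrating out the unchosen eigenvalues gives, for $1\le k\le N$,
\begin{equation}\label{GN}
G_k^N(s)=\int_{0<r_1<\dots<r_k}\Delta(r)^\beta M_N(s+r_1,\dots,s+r_k)\,dr,
\end{equation}
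where
\[
M_N(x)=N^{-\frac k6-\frac{\beta k(k-1)}{12}}\frac{N!\,Z_{N-k}}{(N-k)!\,Z_N}\ \E\prod_{j=1}^kP_{N-k}(z_j)^\beta e^{-\beta z_j^2/4}.
\]
Thus $G_k^N$ extends continuously to $\Im s\ge0$, and holomorphically to $\Im s>0$.

\subsection{A bound uniform in $k$}

Let $W$ be the symmetric joint density of $y_1,\dots,y_N$. Extend it to complex points by taking the modulus of each factor. Put
\[
\overline W_k(x)=\frac{N!}{(N-k)!}\int_{\R^{N-k}}W(x,y)\,dy .
\]
This is the correlation function at real points, and $|\Delta(x)|^\beta|M_N(x)|\le\overline W_k(x)$. Let
\[
\psi_N(x)=\int_0^x\sqrt y\,\sqrt{1+\eta^2y/4}\;dy,\qquad b_N(x)=(1+|x|)^3e^{-\beta\Re\psi_N(x)} .
\]
Up to a constant, $\Re\psi_N$ is $\Re z^2/4-\int\log|z-\lambda|\,d\mu_N(\lambda)$, where $\mu_N$ is the semicircle law of mass $N$. It vanishes on the rescaled support $I=[-4\eta^{-2},0]$.

\begin{lemma}\label{unif}
For each $L\ge0$ there is $C_L$, independent of $N$ and $k$, such that $\overline W_k(x)\le\prod_{j=1}^kC_Lb_N(x_j)$ whenever all $\Re x_j\ge-L$.
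\end{lemma}

\begin{proof}
\emph{Step 1.} Let $f(x)=P(z)e^{-z^2/4}$, where $P\ne0$ is a polynomial of degree at most $N$. We claim that for all complex $x$
\begin{equation}\label{BW}
|f(x)|^\beta\le C_Lb_N(x)\int_{-\infty}^{-L}|f(y)|^\beta(1+|y|)^{-5/2}dy .
\end{equation}
Write $z=\sqrt N(w+1/w)$ with $|w|\ge1$, and let $\Theta=1+\eta^{-1}(1-1/w)$. We have $\Re\Theta\ge1$ and $|\Theta-1|=|x/w|^{1/2}$. Hence $|\Theta|^2\le C(1+|x|)$ everywhere, and $|\Theta|^2\ge c(1+|x|)$ on $I$. The function $\beta\log|f|+\beta\Re\psi_N-6\log|\Theta|$ is subharmonic and bounded above off $I$. By the maximum principle,
\[
|f(x)|^\beta\le CKb_N(x),\qquad K=\max_{y\in I}|f(y)|^\beta(1+|y|)^{-3}.
\]
Let the maximum be attained at $y_0$. It remains to bound $K$ by a constant times the integral in \eqref{BW}.

Suppose that $y_0\le-L-1$. On the disc of radius $(1+|y_0|)^{-1/2}$ about $y_0$ we have $|\Re\psi_N|\le C$, so $|f|\le C|f(y_0)|$. By Cauchy's estimate, $|f|\ge|f(y_0)|/2$ on a concentric disc of comparable radius. This gives the bound.

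The functions $K^{-1/\beta}f$ with $y_0>-L-1$ form, over all $N$, a normal family of entire functions that does not have $0$ as a limit point. Their $L^\beta$ integrals over $[-L-1,-L]$ are therefore bounded below. This proves \eqref{BW}.

\emph{Step 2.} Let $\varphi(y)=(1+\max(-y,0))^{-5/2}$, an increasing function. We claim that $\E\sum_i\varphi(y_i)\le C$. Take $x=\ii\ell$ with $\ell\ge1$, and put
\[
U=N^{-1/6}\Big(\sum_i\frac1{z-\lambda_i}-\frac z2\Big),\qquad D=U^2-x-\eta^2x^2/4 .
\]
Integration by parts along the vector field $\overline D/(x-y_i)$ gives
\[
\frac\beta2\E|D|^2+\Big(1-\frac\beta2\Big)\E\sum_i\frac{\overline D}{(x-y_i)^2}+\E\sum_i\frac{\partial_{y_i}\overline D}{x-y_i}=0 .
\]
Now $\sum_i|x-y_i|^{-2}\le|U|/\ell$ and $|\partial_{y_i}D|=2|U||x-y_i|^{-2}$. Hence $\E|D|^2\le C\E|U|^2$, and so $\E|U|^4\le C\ell^4$. Therefore
\[
\E\#\{i:|y_i|\le\ell\}\le2\ell\,\E|U|\le C\ell^2 .
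\]
Summing over dyadic $\ell$ gives $\E\sum_i(1+|y_i|)^{-5/2}\le C$. In each variable $W$ has the form $|f|^\beta$. So \eqref{BW} with $L=0$ now gives $\overline W_1\le Cb_N$, and hence $\E\cN_N(0)\le C$. The claim follows.

\emph{Step 3.} Define $W_j$ like $\overline W_j$, but integrating only over $(-\infty,-L)^{N-j}$. Then $W_0\le1$, and \eqref{BW} gives
\[
W_j(x_1,\dots,x_j)\le C_Lb_N(x_j)\,W_{j-1}(x_1,\dots,x_{j-1})\ \E^*\sum_i\varphi(y_i).
\]
Here $\E^*$ refers to the rescaled zeros of $P_{N-j+1}$, reweighted by
\[
\prod_i\Big(\mathbf 1_{y_i<-L}\prod_{l<j}|x_l-y_i|^\beta\Big).
\]
This weight decreases in each $y_i$, because $\Re x_l\ge-L$.

The density $p$ of the ordered zeros satisfies $p(y\vee y')p(y\wedge y')\ge p(y)p(y')$, since each factor $(y_j-y_i)_+^\beta$ is a log-concave function of a difference. Under such a density increasing functions are positively correlated (the FKG inequality \cite{KR}). Removing the weight therefore increases the expectation of $\sum\varphi(y_i)$. By interlacing, so does replacing $P_{N-j+1}$ by $P_N$. Step 2 then gives $W_j\le\prod_{l\le j}C_Lb_N(x_l)$. Finally,
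\[
\overline W_k(x)=\sum_{l}\frac1{l!}\int_{[-L,\infty)^l}W_{k+l}(x,y)\,dy\le e^{C_L\int_{-L}^\infty b_N}\prod_{j=1}^kC_Lb_N(x_j),
\]
and $\int_{-L}^\infty b_N$ is bounded in $N$.
\end{proof}

\begin{proposition}\label{entire}
Each $G_k$ is entire, $G_k^N\to G_k$ locally uniformly, and $|G_k|\le C^k/k!$ on each bounded set. The identities in Theorem \ref{main}(iii) and (iv) hold for all real $s$. For $0\le\arg s\le\pi/3$,
\begin{equation}\label{sector}
|G_k(s)|\le\frac1{k!}\big(C(1+|s|)^3e^{-A\Re X}\big)^k .
\end{equation}
\end{proposition}

\begin{proof}
For $s$ in a bounded part of the closed upper half-plane and $r\ge0$, we have $\Re\psi_N(s+r)\ge cr^{3/2}-C$. So \eqref{GN} and Lemma \ref{unif} give $|G_k^N(s)|\le C^k/k!$ there. By \eqref{qid}, $G_k^N(s)=\sum_jc_{kj}\overline{G_j^N(\bar s)}$ on $\R$. The right side continues $G_k^N$ to the lower half-plane. By Morera's theorem $G_k^N$ is entire, and it obeys a bound $C^k/k!$ on every disc, uniformly in $N$.

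For real $s$ the lemma also gives $\E\binom{\cN_N(s)}k\le C^k/k!$. Thus all exponential moments of $\cN_N(s)$ are bounded in $N$. By \cite{RRV}, $\cN_N(s)\to\cN(s)$ in law outside a countable set of $s$, and there $G_k^N(s)\to G_k(s)$. Vitali's theorem and the right continuity of $G_k$ prove the first sentence. Taking expectations in \eqref{qid} proves the identities.

For \eqref{sector}, apply the lemma with $L=0$ in \eqref{GN} and let $N\to\infty$. Then use $\Re(s+r)^{3/2}\ge\Re X+cr^{3/2}$.
\end{proof}

Parts (iii) and (iv) of Theorem \ref{main} are now reduced to parts (i) and (ii).

\subsection{Recursion relations}

Let $x$ lie in a compact subset of the open upper half-plane, and let $N$ be large. For $n\le N$ set
\[
d_n=\sqrt{z^2-4n},\qquad r_n^\pm=\frac{z\pm d_n}2,\qquad\alpha_n=\frac{r_n^-}{r_n^+},\qquad D_n=\frac{d_{n-1}+d_n}2 .
\]
Let $\Pi_n=\prod_{m=1}^nr_m^+D_m/d_m$, and define $\Pi_n^\beta$ as the product of the principal powers. Introduce $w_n=(u_n,v_n)$ by
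\[
P_n=\Pi_n(u_n+v_n),\qquad R_nP_{n-1}=\Pi_n(r_n^-u_n+r_n^+v_n).
\]
Then $w_0=(1,0)$. Using $r_n^+r_n^-=n$ and $d_{n-1}-d_n=2/D_n$, the recursion \eqref{rec} becomes
\begin{equation}\label{uv}
\begin{aligned}
u_n&=u_{n-1}-D_n^{-2}v_{n-1}+\xi_n(u_{n-1}+v_{n-1}),\\
v_n&=\alpha_n(v_{n-1}-D_n^{-2}u_{n-1})+\xi_n'(u_{n-1}+v_{n-1}).
\end{aligned}
\end{equation}
The noise terms are centred and independent of the earlier steps:
\[
\xi_n=-\frac1{D_n}\Big(S_n+\frac{R_n-n}{r_n^+}\Big),\qquad\xi_n'=\frac1{D_n}\Big(\alpha_nS_n+\frac{R_n-n}{r_n^+}\Big).
\]

\subsection{Normalization: limit $N\to\infty$}

An antiderivative of $\log r_n^+$ in $n$ is $n\log r_n^++(r_n^-)^2/2$. Also $r_N^+/r_0^+\to1/2$ and $\prod_{m\le N}D_m/d_m\sim(d_0/d_N)^{1/2}$. The trapezoidal rule therefore gives
\[
e^{-z^2/4}\,\Pi_{N-k}\sim N^{-k/2}(N/e)^{N/2}(2\eta)^{-1/2}x^{-1/4}e^{-\frac23x^{3/2}},
\]
with the same statement for logarithms. By \eqref{mehta} and Stirling's formula,
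\[
\frac{N!\,Z_{N-k}}{(N-k)!\,Z_N}\sim N^{\frac{\beta k(k-1)}4}\Big[\frac{(\beta/2)^{1-\beta/2}\Gamma(\beta/2)}{2\pi}N^{1/2}(e/N)^{\beta N/2}\Big]^k .
\]
Put $\nu=k(k\beta-1)$ and
\[
\mathcal E(x)=\prod_j2\sqrt{x_j}\prod_{i,j}(\sqrt{x_i}+\sqrt{x_j})^{-\beta},\qquad
Y_N(x)=\frac{\eta^\nu}{\mathcal E(x)}\E\prod_j\frac{P_{N-k}(z_j)^\beta}{\Pi_{N-k}(z_j)^\beta}.
\]
The powers of $N$ cancel, and locally uniformly
\begin{equation}\label{MY}
M_N(x)=(1+o(1))\,Y_N(x)\prod_jc_\beta\,x_j^{\frac12-\frac{3\beta}4}e^{-Ax_j^{3/2}}\prod_{i<j}(\sqrt{x_i}+\sqrt{x_j})^{-2\beta},
\end{equation}
where $c_\beta=\beta(4\beta)^{-\beta/2}\Gamma(\beta/2)/(2\pi)$.

\section{Right tail of the distribution of $\lambda_{\max}$: the GUE at finite $N$}\label{s4}

This section proves Theorem \ref{gue} and is not used afterwards. For $\beta=2$ the points $\lambda_i/\sqrt N$ are determinantal \cite{Meh}, with kernel
\[
K(x,y)=\frac{H_N(x)H_{N-1}(y)-H_{N-1}(x)H_N(y)}{\sqrt{2\pi}\,(N-1)!\,(x-y)} .
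\]
Here $H_n(x)=\mathrm{He}_n(\sqrt Nx)e^{-Nx^2/4}$, and $\mathrm{He}_n$ is the monic Hermite polynomial. With $f(w)=\log w+(w-x)^2/2$ we have, for $j=0,1$,
\[
H_{N-j}(x)=\frac{N^{(N-j+1)/2}}{\ii\sqrt{2\pi}}e^{-Nx^2/4}\int_{x+\ii\R}w^{-j}e^{Nf(w)}dw .
\]
For $x\ge t$ the critical points are $w_\pm=(x\pm\sqrt{x^2-4})/2$, and $f(w_+)-x^2/4=-\frac12-\psi(x)$.

Move the contour to the steepest descent path $w(x,u)$, $u\in\R$, defined by $f(w)=f(w_+)-u^2/2$. On $|w|=1$ we have $\Re f\ge f(1)>f(w_+)$. So the path stays in $|w|>1$, meets no other critical point, and goes to infinity vertically. In particular $w(x,u)$ is analytic in $(x,u)$.

For $|w|\ge1$, the modulus of $f'(w)=(w-w_+)(1-w_-/w)$ is comparable to $|w-w_+|$, uniformly in $x\ge t$. Hence $|u|\le C|w-w_+|$, and the derivatives
\[
\partial_uw=-\frac u{f'(w)},\qquad\partial_xw=\frac w{w-w_-},\qquad\partial_x\partial_uw=-\frac{w_-\,\partial_uw}{(w-w_-)^2}
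\]
are bounded. Set $A_j(x,u)=-\ii w^{-j}\partial_uw$. The function
\[
a(x,y,u,u')=\frac{A_0(x,u)A_1(y,u')-A_1(x,u')A_0(y,u)}{x-y}
\]
is analytic and bounded, since its numerator vanishes at $x=y$. We obtain
\[
K(x,y)=\frac{Nc_N}{(2\pi)^2}\iint e^{-N(\psi(x)+\psi(y)+u^2/2+u'^2/2)}a(x,y,u,u')\,du\,du' .
\]

The probability in Theorem \ref{gue} is $\sum_{k=0}^N\frac{(-1)^k}{k!}\int_{(t,\infty)^k}\det K(x_i,x_j)\,dx$. Expand the determinant and use the variables $p_j=2\psi(x_j)-2\psi(t)$. The $k$-th term becomes
\[
\big(-Nc_Ne^{-2N\psi(t)}\big)^k\int_{[0,\infty)^k\times\R^{2k}}e^{-N(\sum p_j+|u|^2/2)}\mathfrak a_k(p,u)\,dp\,du ,
\]
where $\mathfrak a_k$ is independent of $N$, bounded, and analytic on the closed domain. Write $(p,u)=(\zeta\hat p,\sqrt\zeta\,\hat u)$, with $(\hat p,\hat u)$ on the compact surface $\sum\hat p_j+|\hat u|^2/2=1$. This gives the stated formula, with $\mathcal B_k$ equal to $\zeta^{2k-1}$ times a surface integral of $\mathfrak a_k(\zeta\hat p,\sqrt\zeta\,\hat u)$. That integral is bounded, and it is analytic and even in $\sqrt\zeta$. It is therefore analytic in $\zeta\ge0$.

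Finally, $a(t,t,0,0)=1/(t^2-4)$ and $dp/dx=\sqrt{x^2-4}$. This gives the first term of $\mathcal B_1$ and completes the proof.

\section{Double scaling limit and Tracy-Widom distribution}\label{s5}

Fix $k\ge1$ and a small $\varepsilon>0$. Put $\gamma=k\beta$ and
\[
\mathcal S=\{s:\ 0<\arg s\le\pi-\varepsilon,\ |s|\ge\varepsilon\}.
\]
Constants now depend only on $\beta,k,\varepsilon$. In statements at finite $N$, the edge variables lie in a compact subset of $\mathcal S$, and $N$ is large depending on that subset. The terms $o(\cdot)$ refer to $N\to\infty$. To $s\in\mathcal S$ and a step $n\le N-k$ we attach
\[
t=\eta(N-n),\qquad\rho=|s|+t,\qquad\delta=\eta\sqrt\rho\le2,\qquad\tau=\eta/\rho=\delta\rho^{-3/2}.
\]
Note that $|s+t|\ge c\rho$ and $\Re\sqrt{s+t}\ge c\sqrt\rho$.

\subsection{Moment estimates}

Consider \eqref{uv} at the edge variable $s$, so that $d_n=2\eta^{-1/2}(s+t+\eta^2s^2/4)^{1/2}$. Write one step as
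\[
w_n=\tilde w+\Xi w,\qquad w=w_{n-1}=(u,v),\qquad\tilde w=(u,\alpha_nv).
\]
The explicit formulas give
\[
1-|\alpha_n|\ge c\delta,\qquad|1-\alpha_n|\le C\delta,\qquad\|\E\,\Xi\|\le C\tau,
\]
and $\tau^{-1/2}\|\Xi\|$ has uniformly exponential tails. The event $\|\Xi\|>\tau^{2/5}$ thus has probability at most $Ce^{-cN^{1/30}}$. Its contribution to each one-step expansion below is smaller than any power of $N$, and we omit it.

Let $s'\in\mathcal S$ have modulus comparable to $|s|$. Since $\operatorname{Var}R_n=2n/\beta$ and $1+n/(r_n^+)^2=2/(1+d_n/z)$, both $\E|\xi_n(s)|^2$ and $\E\,\xi_n(s)\xi_n(s')$ equal
\begin{equation}\label{cov}
\omega_n+O(\tau|s|/\rho),\qquad\omega_n=\frac\tau{\beta(1+\delta)} .
\end{equation}
Comparing a sum with an integral, we get
\begin{equation}\label{Lambda}
\Lambda_n:=\prod_{m\le n}\Big(1+\frac{\gamma(\gamma-1)}2\omega_m\Big)=(1+o(1))\Big(\frac{1+\delta}{2\delta}\Big)^\nu .
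\end{equation}

We use the norm $|w|=(|u|^4+|v|^4)^{1/4}$, whose first and second derivatives in $v$ vanish at $v=0$. Put $\theta=|v|/|w|$ and $\theta_0=1/20$.

\begin{lemma}\label{mom}
At each step $n\le N-k$, with $\theta=\theta(w_n)$,
\begin{gather*}
\E|w_n|^\gamma\le C\delta^{-\nu},\qquad\E|w_n|^\gamma\theta^4\le C\delta^{-\nu}\rho^{-3/2},\\
\E|w_n|^\gamma\mathbf 1_{\theta>\theta_0}\le C\delta^{-\nu}e^{-c\min(\rho^{3/2},N^{1/100})}.
\end{gather*}
\end{lemma}

\begin{proof}
Choose a smooth nondecreasing $\phi$, equal to $0$ on $[0,\theta_0/2]$ and to $1$ on $[\theta_0,1]$. Consider
\[
f_1=|w|^\gamma,\qquad f_2=|w|^\gamma\theta^4,\qquad f_3=|w|^\gamma e^{\ell\phi(\theta)}.
\]
In $f_3$ we require $1\le\ell\le\min(c_1\rho^{3/2},N^{1/100})$, with $c_1$ small. Let $\E'$ denote expectation over one step. We show that
\begin{align}
\E'f_1(w_n)&\le\Big(1+\frac{\gamma(\gamma-1)}2\omega_n+C\tau(\rho^{-1/2}+|s|/\rho)\Big)f_1(w),\label{f1}\\
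\E'f_2(w_n)&\le(1-c\delta)f_2(w)+C\tau f_1(w),\label{f2}\\
\E'f_3(w_n)&\le(1-c\delta)f_3(w)+C\delta f_1(w).\label{f3}
\end{align}
By homogeneity take $|w|=1$, and write $\theta=\theta(w)$. If $|\tilde w|$ is below a small constant, then $\theta$ is close to $1$ and $\E'f_i(w_n)\le f_i(w)/2$, which suffices. Otherwise we expand to second order at $\tilde w$.

For $f_1$ we have $|\tilde w|^\gamma\le1-c\delta\theta^4$. When $\theta=0$, the mean of the Taylor terms is
\[
\frac{\gamma^2}4\E|\xi_n|^2+\frac{\gamma(\gamma-2)}4\Re\E\xi_n^2+O(\tau^{3/2}).
\]
For general $\theta$ it differs from this by $O(\tau\theta)$. Now \eqref{cov} and the inequality $C\tau\theta-c\delta\theta^4\le C'\tau\rho^{-1/2}$ give \eqref{f1}.

For $f_2$ we have $f_2(\tilde w)\le|\alpha_n|^{\min(4,\gamma)}f_2(w)$, and the Taylor terms have mean $O(\tau)$. This gives \eqref{f2}.

For $f_3$, if $\theta<\theta_0/4$ then $f_3=f_1$ at $w$ and near $\tilde w$, and \eqref{f3} follows from $\tau\le\delta$. Let $\theta\ge\theta_0/4$ and $\tilde\theta=\theta(\tilde w)$. Since $\ell\tau^{2/5}\to0$ and $\ell^3\tau^{1/2}\to0$, Taylor's formula gives
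\[
\E'f_3(w_n)\le f_3(\tilde w)\big(1+C\tau\ell+C\tau\ell^2\phi'(\tilde\theta)^2\big).
\]
If $\phi'(\tilde\theta)\ne0$, then $\theta-\tilde\theta\ge c\delta$. As $\phi'$ is nonnegative and Lipschitz, it follows that $\phi(\theta)-\phi(\tilde\theta)\ge c\delta\phi'(\tilde\theta)^2$. Thus
\[
f_3(\tilde w)\le f_3(w)\exp\big(-c\delta-c\delta\ell\phi'(\tilde\theta)^2\big).
\]
Because $\tau\ell\le c_1\delta$, this proves \eqref{f3} for small $c_1$.

The error terms in \eqref{f1} have bounded sum over $n$, so \eqref{Lambda} gives the first estimate. It implies the other two when $\rho$ is bounded. For large $\rho$ we have $\tau\ll\delta$ at this step and all earlier ones, while $\delta^{-\nu}$ and $\rho$ change by factors $1+O(\tau)$ per step. Induction in \eqref{f2} and \eqref{f3} then gives $\E f_2\le C\delta^{-\nu}\rho^{-3/2}$ and $\E f_3\le C\delta^{-\nu}$. Take the largest $\ell$ allowed at step $n$, which is allowed at all earlier steps as well.
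\end{proof}

By H\"older's inequality, $|Y_N(x)|\le C\prod_j(1+|x_j|)^C$ on $\mathcal S^k$, in the sense fixed above. Since $\varepsilon$ is arbitrary, a subsequence of $Y_N$ converges locally uniformly on the product of upper half-planes. We fix such a subsequence and call its limit $Y$. It obeys the same polynomial bound on $\mathcal S^k$.

\subsection{Limit of the recursion}

Let $s,x_1,\dots,x_k\in\mathcal S$, with $|s|\ge1$ and $|x_j-s|\le r|s|$. Here $r=r(\varepsilon)$ is so small that $|x_j-s|\le|s+t|/4$ for all $t\ge0$. Run \eqref{uv} at the $k$ points $x_j$ with the same $S_n,R_n$. From now on the subscript $j$ on $u,v,w,\theta,\xi$ labels the point. For bounded $t$,
\begin{gather*}
\alpha_n=1-2\eta\sqrt{x_j+t}+o(\eta),\qquad D_n^{-2}=\frac\eta{4(x_j+t)}+o(\eta),\\
\E\,\xi_i\xi_j=\frac\eta{\beta\sqrt{x_i+t}\sqrt{x_j+t}}+o(\eta),\qquad\E|\xi_j+\xi_j'|^2=o(\eta).
\end{gather*}
So one step acts on holomorphic functions as $1+\eta\mathcal L(x+t)+o(\eta)$, where $x+t=(x_1+t,\dots,x_k+t)$ and
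\[
\mathcal L(x)=-\sum_j\Big(2\sqrt{x_j}\,v_j\partial_{v_j}+\frac{v_j\partial_{u_j}+u_j\partial_{v_j}}{4x_j}\Big)+\frac1{2\beta}\Big(\sum_j\frac{u_j+v_j}{\sqrt{x_j}}(\partial_{u_j}-\partial_{v_j})\Big)^2 .
\]
For $a\in\mathbb Z_{\ge0}^k$ put $|a|=\sum a_j$ and $e_a=\prod_ju_j^{\beta-a_j}v_j^{a_j}$. Define a matrix by $\mathcal Le_a=\sum_b\mathcal L_{ab}e_b$. Only indices with $\sum|a_j-b_j|\le2$ occur.

Let $\partial=\sum_j\partial_{x_j}$ and $\lambda_a=\sum_ja_j\sqrt{x_j}$, and set
\[
\mathcal K_{ab}=\mathcal L_{ab}+(2\lambda_a+\partial\log\mathcal E)\mathbf 1_{a=b}.
\]
These entries are homogeneous of degree $-1$ in $x$. Direct computation gives
\[
\mathcal L_{00}=\frac\beta2\Big(\sum_jx_j^{-1/2}\Big)^2-\frac12\sum_jx_j^{-1}=-\partial\log\mathcal E .
\]
Hence, at the point $x+t$,
\begin{equation}\label{K}
\mathcal K_{00}=0,\qquad\sum_b|\mathcal K_{ab}|\le C(1+|a|)^2/\rho,\qquad\Re\lambda_a\ge c|a|\sqrt\rho .
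\end{equation}
We write $\binom\beta a=\prod_j\binom\beta{a_j}$. These numbers are absolutely summable, since $\beta>0$.

\begin{lemma}\label{hier}
There are locally Lipschitz functions $m_a(t)$, $t\ge0$, with $|m_a|\le C4^{-|a|}$ and $m_0(\infty)=1$, such that
\begin{gather}
-m_a'=-2\lambda_am_a+(\mathcal Km)_a+O\big((1+|a|)^2e^{-c\rho^{3/2}}\big)\quad\text{a.e.},\label{ode}\\
Y(x)=\sum_a\binom\beta am_a(0)+O(e^{-c|X|}).\label{Ym}
\end{gather}
In \eqref{ode} the coefficients are evaluated at $x+t$.
\end{lemma}

\begin{proof}
Put $\kappa_j=v_j/u_j$. Let $h:\mathbb C\to[0,1]$ be smooth, equal to $1$ for $|\kappa|\le1/8$ and to $0$ for $|\kappa|\ge1/4$. Define
\[
\Phi_{a,n}=\prod_j\frac{P_n(z_j)^\beta}{\Pi_n(z_j)^\beta}(1+\kappa_j)^{-\beta}\kappa_j^{a_j}h(\kappa_j).
\]
This is $e_a\prod_jh(\kappa_j)$ with a definite branch of each $u_j^\beta$.

We first check that the branch varies continuously in a step that starts from $|\kappa|\le1/2$. For one point,
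\[
\frac{P_n}{P_{n-1}}=\frac{\Pi_n}{\Pi_{n-1}}\cdot\frac{u_n}{u_{n-1}}\cdot\frac{1+v_n/u_n}{1+v_{n-1}/u_{n-1}} .
\]
The principal arguments on the right add up to at most $\pi/3+o(1)$ in modulus. The argument on the left lies in $(0,\pi)$. So the two agree, and Taylor's formula applies to $\Phi_a$.

\emph{Normalization.} We claim that at every step
\[
\Big|\E'\Phi_{0,n}-\frac{\Lambda_n}{\Lambda_{n-1}}\Phi_{0,n-1}\Big|\le C\prod_j|w_j|^\beta\Big(\tau\sum_j\theta_j+\delta\mathbf 1_{\max\theta_j>\theta_0}+\frac{\tau|s|}\rho+\tau^{3/2}\Big),
\]
with $w_j,\theta_j$ taken at step $n-1$. If all $\theta_j\le\theta_0$, the cutoffs stay equal to $1$. We then expand $\prod_j(1-D_n^{-2}\kappa_j+\xi_j(1+\kappa_j))^\beta$ and use \eqref{cov}.

Otherwise we only need the bound $C\delta\prod|w_j|^\beta$. It is trivial when $\delta$ exceeds a small constant. For small $\delta$, either some $|\kappa_j|>1/2$ and both values of $\Phi_0$ vanish, or Taylor's formula gives the bound. This proves the claim.

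Divide by $\Lambda_n$, take expectations and sum, starting from $\Phi_{0,0}=1$. Lemma \ref{mom} and H\"older's inequality give
\begin{equation}\label{norm}
\E\Phi_{0,n}=\Lambda_n\big(1+O(\rho^{-c}+|s|/\rho)+o(1)\big).
\end{equation}

\emph{The equation.} Fix $a$ and let $t$ be bounded. Consider
\[
\E'\Phi_{a,n}-\Phi_{a,n-1}-\eta\sum_b\mathcal L_{ab}\Phi_{b,n-1}.
\]
If all $\theta_j\le\theta_0$, this is $o(\eta)\prod|w_j|^\beta$. Otherwise Taylor's formula bounds it by $\eta\,(C(1+|a|)^2\sqrt\rho+o(1))\prod|w_j|^\beta$.

By Lemma \ref{mom}, the functions $\eta^\nu\E\Phi_{a,n}$, interpolated linearly in $t$, are bounded by $C4^{-|a|}\rho^{-\nu/2}$ and are locally equicontinuous. Along a further subsequence they all converge. Call the limits $\mathcal E(x+t)m_a(t)$, and note that $|\mathcal E(x+t)|$ is comparable to $\rho^{-\nu/2}$. The third estimate of Lemma \ref{mom} and H\"older's inequality give \eqref{ode}.

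As $t\to\infty$, $\mathcal E(x+t)\sim(2\sqrt t)^{-\nu}$. So \eqref{Lambda} and \eqref{norm} give $m_0(\infty)=1$. Finally, insert $\prod_jh(\kappa_j)$ in the definition of $Y_N$, at a cost $O(e^{-c|X|})$. Expanding $\prod_j(1+\kappa_j)^\beta$ then gives \eqref{Ym}.
\end{proof}

\subsection{Solution of the recursion}

Define functions $y_{a,l}(x)$, homogeneous of degree $-3l/2$, by $y_{a,0}=\mathbf 1_{a=0}$ and, for $l\ge1$,
\begin{equation}\label{formal}
\begin{gathered}
y_{a,l}=\frac{\partial y_{a,l-1}+(\mathcal Ky_{\cdot,l-1})_a}{2\lambda_a}\quad(a\ne0),\\
y_{0,l}(x)=\int_0^\infty(\mathcal Ky_{\cdot,l})_0(x+t)\,dt .
\end{gathered}
\end{equation}
This is not circular, because $\mathcal K_{00}=0$. We have $y_{a,l}=0$ for $|a|>2l$. Put $Y^{(l)}=\sum_a\binom\beta ay_{a,l}$, so that $Y^{(0)}=1$.

These functions are holomorphic where $d(x):=\frac12-\max_j|x_j-1|>0$, and on the positive multiples of this polydisc. They are real at real points. On the polydisc we claim that
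\begin{equation}\label{gev}
|y_{a,l}(x)|\le C_1^l\,l!\,d(x)^{-l}.
\end{equation}
Assume this for $l-1$. Cauchy's estimate with radius $d(x)/l$ gives $|\partial y_{a,l-1}|\le eC_1^{l-1}l!\,d(x)^{-l}$. Also $\sum_b|\mathcal K_{ab}|/|\lambda_a|\le Cl$ for $0<|a|\le2l$. Hence $|y_{a,l}|\le CC_1^{l-1}l!\,d(x)^{-l}$ for $a\ne0$. Next, $x+t=(1+t)x'$ with $d(x')\ge d(x)$. By homogeneity, the integral defining $y_{0,l}$ costs only a further constant factor. So \eqref{gev} holds if $C_1$ is large.

We extend the functions to complex multiples of the polydisc by homogeneity. This preserves the differential relations in \eqref{formal}.

\begin{proposition}\label{Yexp}
Uniformly for $s,x_j\in\mathcal S$ with $|s|$ large and $|x_j-s|\le r|s|$,
\[
Y(x)\simeq\sum_{l\ge0}X^{-l}\,Y^{(l)}(x/s).
\]
\end{proposition}

\begin{proof}
Let $p=\lceil c_2|X|\rceil$ with $c_2$ small, and let $\hat m_a(t)=\sum_{l<p}y_{a,l}(x+t)$. These functions are bounded, and $\hat m_0(\infty)=1$. By \eqref{formal} they satisfy \eqref{ode} with error term $-2\lambda_ay_{a,p}(x+t)$. By \eqref{gev} this error is at most
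\[
Cp\sqrt\rho\,(Cp\rho^{-3/2})^p\le Cp\sqrt\rho\,e^{-p}(|s|/\rho)^{3p/2}.
\]
Thus $n_a=m_a-\hat m_a$ satisfies, for $|a|\le2p$,
\[
n_a'=2\lambda_an_a-(\mathcal Kn)_a+O(\epsilon\rho^{-2}),\qquad\epsilon=e^{-c_3|X|},
\]
for some $c_3>0$. For $|a|>2p$ we have $|n_a|=|m_a|\le C\epsilon$ directly.

Let $Q=\sup_{a,t}|n_a(t)|$, which is finite. For $0<|a|\le2p$, integrate the equation from $t=\infty$. This is legitimate because $n_a$ is bounded and $\Re\lambda_a\ge c$. By \eqref{K},
\[
|n_a(t)|\le C|a|\rho^{-3/2}Q+C\epsilon\rho^{-2}.
\]
The first constant does not depend on $c_2$, so the right side is at most $Q/2+C\epsilon$ if $c_2$ is small.

For $a=0$ we use $n_0(\infty)=0$, $\mathcal K_{00}=0$, and the last display for $0<|a|\le2$. This gives
\[
|n_0(t)|\le C\int_0^\infty(\rho^{-5/2}Q+\epsilon\rho^{-2})\,dt\le Q/2+C\epsilon .
\]
Hence $Q\le C\epsilon$. Now \eqref{Ym} gives \eqref{trunc}, and \eqref{gev} bounds the coefficients.
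\end{proof}

\subsection{Computation of $G_k$ for large $s$}

\begin{proposition}\label{Gexp}
For every $\varepsilon>0$, the function $g_k(X)=G_k(s)/T_k(s)$ satisfies $g_k(X)\simeq\sum_na_{k,n}X^{-n}$ on $-\pi/3+\varepsilon\le\arg s\le\pi-\varepsilon$, $|s|\ge\varepsilon$.
\end{proposition}

\begin{proof}
Since $G_k$ is entire, it suffices to treat large $|s|$. First let $s\in\mathcal S$. Lemma \ref{unif} allows dominated convergence in \eqref{GN}. So $G_k(s)$ is the integral of $\Delta(x)^\beta M(x)$ over ordered points of $s+[0,\infty)$, where $M$ is the limit of \eqref{MY}.

We replace this half-line by the curve
\[
x^{3/2}=X+y,\qquad y\in e^{\ii(\pi/2-\varepsilon)}[0,\infty).
\]
On it $|X+y|\ge c(|X|+|y|)$. Its tangent has argument $\pi/2-\varepsilon-\frac12\arg x\in(-\pi/2,\pi/2)$, so it is a graph over $[\Re s,\infty)$. Interpolate linearly between the two graphs. All intermediate curves lie in $\mathcal S$, the powers $(x_j-x_i)^\beta$ stay principal, and the integrand decays exponentially at infinity.

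The ordered integral does not change during this deformation. Indeed, by holomorphy the derivative of the parametrized integrand is a divergence. The boundary terms vanish, because the endpoint $s$ is fixed and $\Delta^\beta=0$ when two points meet.

Write $\sigma_j=(1+y_j/X)^{1/3}$, so that $x_j=s\sigma_j^2$. Then
\[
\frac{x_j-x_i}{(\sqrt{x_i}+\sqrt{x_j})^2}=\frac{y_j-y_i}{X(\sigma_i+\sigma_j)(\sigma_i^2+\sigma_i\sigma_j+\sigma_j^2)}.
\]
Let $\langle\cdot\rangle$ denote the ordered integral against $\Delta(y)^\beta e^{-A\sum y_j}dy$, normalized so that $\langle1\rangle=1$. On polynomials it does not depend on the direction of the ray in the right half-plane. Equations \eqref{MY} and \eqref{lag}, with $6A=4\beta$, give $g_k=\langle JY\rangle$, where
\[
J=\prod_j\sigma_j^{-3\beta/2}\prod_{i<j}\Big(\frac6{(\sigma_i+\sigma_j)(\sigma_i^2+\sigma_i\sigma_j+\sigma_j^2)}\Big)^\beta .
\]
We define the coefficients by expanding formally in $1/X$:
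\begin{equation}\label{coeff}
\sum_na_{k,n}X^{-n}=\Big\langle J\sum_lX^{-l}\,Y^{(l)}(\sigma_1^2,\dots,\sigma_k^2)\Big\rangle .
\end{equation}
They are real, and $a_{k,0}=1$.

Let $|y|=\max|y_j|$ and fix a small $c$. The region $|y|>c|X|$ contributes $O(e^{-c'|X|})$ to $g_k$, by the polynomial bound on $Y$. In the remaining region apply Proposition \ref{Yexp} to order $p$. For $l<p$, replace $JY^{(l)}$ by its Taylor polynomial in $y/X$ of degree less than $p-l$. By \eqref{gev}, the error in the $l$-th term is at most
\[
C^{p+1}l!\,|y|^{p-l}|X|^{-p}.
\]
The same expression bounds the polynomial term itself on $|y|>c|X|$, so that term may be integrated over the whole ray. The integral of $|y|^{p-l}$ against the modulus of the weight is at most $C^{p+1}(p-l)!$. Since $l!(p-l)!\le p!$, we obtain the required bounds on the remainders, and likewise on the coefficients. By continuity they hold also for $\arg s=0$.

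Now let $-\pi/3+\varepsilon\le\arg s<0$. By Proposition \ref{entire}, \eqref{stokes} continues to
\[
G_k(s)=\overline{G_k(\bar s)}+\sum_{j>k}c_{kj}\overline{G_j(\bar s)} .
\]
The first term has the required expansion, because the $a_{k,n}$ are real. By \eqref{sector} and $|c_{kj}|\le3^j$, the sum is $O(|s|^{3k+3}e^{-(k+1)A\Re X})$. Since $\Re X\ge c|X|$ here, this is $T_k(s)\,O(e^{-c|X|})$.
\end{proof}

As a check, for $k=1$ the recursion \eqref{formal} gives
\[
y_{1,1}(1)=\frac1{2\beta}-\frac58,\qquad y_{2,1}(1)=\frac1{4\beta},\qquad y_{0,1}(1)=\frac34-\frac{5\beta}{16}-\frac5{12\beta}.
\]
Then \eqref{coeff} gives $a_{1,1}=\frac38-\frac{13\beta}{16}-\frac5{12\beta}$, which is the first coefficient in \cite{BN}.

\subsection{Borel summation}

\begin{proof}[Proof of Theorem \ref{main}]
Proposition \ref{Gexp} covers every closed subsector of $-\pi/2<\arg X<3\pi/2$, away from $0$. It therefore covers the half-plane $\Re(Xe^{-\ii\vartheta})>\varepsilon$ for each $0<\vartheta<\pi$ and each $\varepsilon>0$. By Nevanlinna's theorem, $B_k$ continues along the ray $\arg\zeta=-\vartheta$, is $O(e^{\varepsilon|\zeta|})$ there, and its Laplace integral represents $g_k$ on that half-plane. These rays fill the lower half-plane, and conjugation gives the upper one. This proves (i).

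If $\vartheta<\pi/2$, every $X>0$ lies in one of these half-planes. This proves (ii), and by conjugation the first assertion of (iv). The rest of (iii) and (iv) is Proposition \ref{entire}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By Proposition \ref{entire}, \eqref{exact} converges locally uniformly in $\mathbb C$, so $F_\beta$ is entire. By \eqref{sector}, $1-F_\beta=G_1+T_1\,O(e^{-c|X|})$ for $0\le\arg s\le\pi/3-\varepsilon$. Proposition \ref{Gexp}, \eqref{trunc} and reflection give (a).

Part (b) follows from $\qb n1q=1+q+\dots+q^{n-1}$, together with \eqref{exact}, \eqref{sector} and $G_2\sim T_2$.

If $\beta$ is an integer, then $q=\pm1$ and $G_k$ is real on $\R$. By reflection its expansion holds on $\Re X>\varepsilon$, and Nevanlinna's theorem applies along the positive axis.

Otherwise let $g_1^*(X)=\overline{g_1(\bar X)}$ and $\Omega=g_1-g_1^*$. By \eqref{stokes} and \eqref{sector}, in $|\arg X|\le\pi/4$ we have
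\[
\Omega(X)\sim(q-\bar q)\,T_2/T_1=C'X^{-3\beta/2}e^{-AX},\qquad C'\ne0 .
\]
The function
\[
H(X)=\frac1{2\pi\ii}\int_1^\infty\frac{\Omega(X')}{X'-X}\,dX'
\]
jumps by $\Omega$ across the real axis. It has an expansion in the sense of $\simeq$ on $\Re X>2$, uniformly up to the cut. To see this, turn the ray of integration by $\pi/4$ away from $X$ and expand the kernel in a finite geometric series.

The function equal to $g_1-H$ above the axis and to $g_1^*-H$ below it is thus holomorphic on $\Re X>2$, and Nevanlinna's theorem applies to it. Its Borel transform is
\[
B_1(\zeta)+\frac1{2\pi\ii}\int_1^\infty\Omega(X')\,\frac{e^{\zeta X'}-1}{X'}\,dX',
\]
which therefore continues along the whole positive axis. The integral is holomorphic for $\Re\zeta<A$, and its derivatives of order greater than $3\beta/2$ are unbounded as $\zeta\uparrow A$. This proves (c).
\end{proof}

\section{Conclusion}

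In \cite{NM}, the leading right tail determines $F_2$ through the Painlev\'e II equation. For every $\beta>0$, the right tail series of all instanton numbers determine $F_\beta$ through \eqref{borel} and \eqref{exact}. They also determine the law of each $\chi_j$. The first series alone sums to $\sum_je^{\ii\pi\beta(j-1)}\PP(\chi_j>s)$, which differs from $1-F_\beta(s)$ by an explicit two-instanton term.

Two questions remain open. At finite $N$ we have resummed the $1/N$ expansion only for $\beta=2$. For general $\beta$, the decomposition given by \eqref{qid} and \eqref{GN} is exact, but we have not proved Borel summability of its terms in $1/N$. We have also not located the singularities of $B_k$ on the negative axis. They would be needed to obtain the precise growth of $a_{k,n}$ as $n\to\infty$.

\end{document}
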